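# Federated Learning with Competitive Compression: Being Online and Distributed Costs a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients in federated learning (FL) must decide what to transmit without seeing future updates or each other's data. We determine how much this loses against compression in hindsight. Take any offline code, even one whose encoder sees all clients and the whole future. We construct an online distributed protocol whose cost, measured as bits plus squared residual error, is at most twice that of the code on every sequence of updates, up to lower-order terms. We prove that no interactive protocol improves the factor two. More generally, factors $\alpha$ on bits and $\beta$ on error are achievable exactly when $1/\alpha+1/\beta\le1$. When updates react to earlier transmissions, as they do in training, the factor is at most four. On a single link we remove all per-slot overhead, which shows that zero-delay coding of any source is within constant factors of Shannon's rate–distortion function. Finally, we obtain a convergence bound for nonconvex FL with joint control of computation, uplink and downlink.

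## I. Introduction

Federated learning (FL) trains a model on data that stay at the clients, often over slow or expensive links. There are many ways to save communication. A client can skip transmissions, sparsify or quantize its updates, or exploit their correlation over time and across clients. The best combination depends on updates that have not yet been computed.

Wang, Perazzone, Ji and Chan [1] treated this as an online control problem. They bounded the convergence error of their algorithm, FlexFL, by the squared *residual error* between what has been computed and what has been transmitted. They then used virtual queues to control this error under resource budgets. Their bound on the residual depends on the queue lengths and makes no comparison with an optimal schedule. They left open a queue-independent bound, and the loss from controlling each resource separately.

Behind both lies a more basic question: *Can one online, distributed protocol do nearly as well as the best combination of all compression methods, tuned in hindsight?* There are three difficulties. *1)* An offline encoder knows which information will matter later. *2)* It can use structure that is invisible to every individual client. *3)* Compressed FL often uses far less than one bit per coordinate, so the classical bounds on the loss from causal or distributed coding, which are additive per coordinate, say little.

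In this paper, we answer the question positively and find the exact loss. Our main contributions are the following.

1. We prove that the optimal competitive ratio against centralized offline compression is two, and we determine the full trade-off between bits and error (Theorem 1). With bit prices varying in $[1,\kappa]$, the optimal ratio is $1+\kappa$.
2. We give a protocol that attains this trade-off, in which the clients need not know the code (Theorem 2).
3. For one link, we give a constant-competitive protocol with no per-slot overhead (Theorem 3).
4. We obtain an FL algorithm that pays a constant multiple of the hindsight optimum for each of three resources (Theorem 4).

The results are information-theoretic. The protocols use shared randomness, and we do not claim that they are computationally efficient.

## II. Related Works

Compression with error feedback is usually analyzed for a fixed compressor [2], and minimax results concern the worst case over a class of compressors [3]. Sahu et al. [4] advocate minimizing the total compression error and derive a threshold rule within the class of sparsifiers. Correlation among gradients is exploited in practice, e.g., in [5]. These works do not compete with arbitrary codes.

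In source coding, the loss due to causality [6], [7] or to separate encoding [8], [9] has long been studied. The general bounds, following Ziv [10], are additive per coordinate. The work closest to ours is by Østergaard and Zamir [11]. They show that the Gaussian test channel can have unbounded multiplicative rate loss at equal distortion. We show that it loses only constant factors when both rate and distortion may grow, even with causal and separate encoding. Existing online guarantees compare with scalar quantizers [12], with the number of messages at a fixed tolerance [13], or with a causal information bound [14]. To our knowledge, no constant-factor comparison with unrestricted centralized offline coding was known.

Several of our tools are borrowed. The link between divergence and causal estimation error is due to Duncan [15] and, under mismatch, Weissman [16]. We derive a discrete-time version from Talagrand's inequality [17]. Simulating a Gaussian channel and then denoising is used in [18]. Our sampling step combines the Poisson representation [19], [20] with the incremental hashing of Braverman and Rao [21]. Cutting a process into pieces of constant information follows Barak et al. [22], and our lower bound uses a variant of the rent-or-buy problem [23].

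## III. Federated Learning and Online Tracking

### A. Federated Learning Objective

There are $N$ clients with local losses $F_n:\mathbb R^d\to\mathbb R$, and the goal is to minimize $f=\frac1N\sum_nF_n$.

In FlexFL, let $z_t^n$ be the sum of the updates that client $n$ has computed up to slot $t$, and let $y_t^n$ be the sum of those it has transmitted. Uplink compression enters the convergence bound [1, Theorem 1] only through $\sum_{t,n}\|z_t^n-y_t^n\|^2$. The downlink contributes a term of the same form. Controlling communication is therefore a tracking problem, which we now state for general vectors.

### B. Problem Formulation

*1) Tracking Protocols:* In slot $t=1,\dots,T$, client $n$ learns $z_t^n\in\mathbb R^d$. The clients exchange bits with the server, which then outputs estimates $y_t^1,\dots,y_t^N$. The next sender, the end of the slot and the outputs are determined by the earlier bits and the shared randomness. Let $B$ be the total number of bits in both directions, and let
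$$D=\|z-y\|^2=\sum_{t,n}\|z_t^n-y_t^n\|^2 .$$

The signal $z$ is *fixed* if it is an arbitrary deterministic sequence. It is *closed-loop* if its value in slot $t$ is a function of the earlier outputs and of a random variable $\omega$ independent of the protocol's randomness.

*2) Offline Benchmark:* A *codebook* is a nonempty countable set $\mathcal C\subset\mathbb R^{NTd}$ with lengths $\ell(c)$ satisfying $\sum_c2^{-\ell(c)}\le1$. An offline encoder sees all of $z$, picks a codeword $c$, sends $\ell(c)$ bits and incurs error $\|z-c\|^2$. For $V>0$, define
$$M_V(z)=\inf_{c\in\mathcal C}\{\ell(c)+V\|z-c\|^2\}.$$

Every scheme with a prefix-free transcript defines a codebook. For example, one codebook contains all FlexFL schedules with finite-precision messages labeled by sender and slot. Countably many codebooks can be merged by adding $O(\log(j+1))$ bits to the lengths in the $j$-th. So a single codebook can contain all sparsifiers, quantizers, low-rank methods and learned codes at once.

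*3) Competitive Guarantee:* Write $\mathbb E[X;\mathcal S]=\mathbb E[X\mathbf 1_{\mathcal S}]$. A pair $\alpha,\beta>0$ is *achievable* if, for all $N$, $T$ and $\delta\in(0,1)$, there is a constant $A$ with the following property. For every $d$ and every codebook, some protocol satisfies, for every fixed $z$,
$$\mathbb E[B+D;\mathcal S]\le(1+\delta)\inf_c\{\alpha\ell(c)+\beta\|z-c\|^2\}+A \tag{1}$$
for an event $\mathcal S$ of probability at least $1-\delta$. The constant $A$ may not depend on $d$, the codebook or $z$. Any other fixed price per bit reduces to this case by rescaling the vectors.

### C. Optimal Competitive Ratio

**Theorem 1.** *A pair $(\alpha,\beta)$ is achievable if and only if*
$$\frac1\alpha+\frac1\beta\le1 .$$
*In particular, the optimal competitive ratio is two. The condition remains necessary if every party hears every bit and the server's bits are free.*

Sufficiency is proved in Section IV and necessity in Appendix A. The theorem also settles the case of heterogeneous, time-varying prices.

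**Corollary 1.** *Suppose that each bit, online or offline, has a price in $[1,\kappa]$ that depends arbitrarily on the link and the slot. With the same slack as in (1), the optimal competitive ratio for total price plus error is $1+\kappa$.*

*Proof.* The offline cost is at least $M_1(z)$, and the online cost is at most $\kappa B+D$. Divide both by $\kappa$ and scale all vectors by $\kappa^{-1/2}$. A ratio $\rho$ between these two quantities then means that $(\rho/\kappa,\rho)$ is achievable, which is equivalent to $\rho\ge1+\kappa$. This proves the upper bound.

For the lower bound, prepend a slot with zero signal and price $1$, and set all later prices to $\kappa$. The offline encoder sends its codeword in the first slot and pays $M_1(z)$. The online bits in that slot are functions of the shared randomness and can be omitted. The online cost is then exactly $\kappa B+D$. ∎

## IV. Online Protocol

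### A. Methodology

The protocol delivers to the server a copy of $z$ corrupted by Gaussian noise. The server treats this copy as if it were a noisy codeword. We show that one divergence bounds both the estimation error and the number of bits, and that the offline cost bounds this divergence.

Throughout, $\log$ and mutual information $I(\cdot\,;\cdot)$ use base two, while $\mathrm{KL}$ is in nats. By scaling all vectors by $\sqrt{2V\ln2}$, we may assume that $V=1/(2\ln2)$.

*1) Estimation:* A *Gaussian mixture* means a mixture of normal laws with identity covariance. Its marginal and conditional densities are again Gaussian mixtures, so they are positive and continuous. Let $\Gamma$ be the standard normal distribution function. For a Gaussian mixture $q$ on $\mathbb R^d$, define
$$\Phi_j(\xi)=\Gamma^{-1}\Big(\int_{-\infty}^{\xi_j}q(s\mid\xi_{<j})\,ds\Big),\qquad m_q(\xi)=\xi-\Phi(\xi).$$

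**Lemma 1.** *For every $z\in\mathbb R^d$ and $Y\sim\mathcal N(z,\mathbf I)$,*
$$\mathbb E\|z-m_q(Y)\|^2\le2\,\mathrm{KL}(\mathcal N(z,\mathbf I)\,\|\,q).$$

*Proof.* Talagrand's inequality [17] states that $W_2^2(\nu,\mathcal N(0,1))\le2\,\mathrm{KL}(\nu\|\mathcal N(0,1))$ for every law $\nu$ on $\mathbb R$, where $W_2$ is the quadratic Wasserstein distance.

Write $Y=z+G$, condition on $Y_{<j}$, and let $\nu$ be the law of $\Phi_j(Y)$. The map $\xi_j\mapsto\Phi_j(\xi)$ is an increasing bijection that takes $q(\cdot\mid Y_{<j})$ to $\mathcal N(0,1)$. Hence
$$\mathrm{KL}(\nu\|\mathcal N(0,1))=\mathrm{KL}(\mathcal N(z_j,1)\,\|\,q(\cdot\mid Y_{<j})).$$
Moreover, $(G_j,\Phi_j(Y))$ is a monotone coupling, so it attains $W_2$. The $j$-th coordinate of $z-m_q(Y)$ is $\Phi_j(Y)-G_j$. Its conditional mean square is therefore at most twice the displayed divergence. Take expectations, sum over $j$ and use the chain rule. ∎

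*2) Total Divergence:* Let $Q$ be the Gaussian mixture on $\mathbb R^{NTd}$ with centers $c\in\mathcal C$ and weights proportional to $2^{-\ell(c)}$. Order the pairs $i=(t,n)$ lexicographically. Consider a process
$$Y_i=z_i+G_i, \tag{2}$$
where the $G_i$ are i.i.d. standard normal vectors independent of $\omega$, and $z_i$ is a function of $(\omega,Y_{<i})$. Let $p_i$ be the density of $\mathcal N(z_i,\mathbf I)$, let $q_i=Q(\cdot\mid Y_{<i})$, and set
$$H=\sum_i\mathbb E\,\mathrm{KL}(p_i\|q_i).$$

**Lemma 2.** *We have $H\le M\ln2$ in each of the following cases.*

- *(a) The signal is fixed and $M=M_V(z)$.*
- *(b) The signal is closed-loop and $M=2\,\mathbb E[M_V(z)]$.*
- *(c) The signal $z=\omega$ has a known law, $Q$ is instead the law of $z+G$, and $M=I(z;\hat z)+V\,\mathbb E\|z-\hat z\|^2$ for any $\hat z$ jointly distributed with $z$.*

*Proof.* Let $\Lambda=\sum_i\ln(p_i(Y_i)/q_i(Y_i))$. Each term has an integrable negative part, because $\mathbb E[q_i(Y_i)/p_i(Y_i)]=1$. Thus $H=\mathbb E\Lambda$.

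Put $\Theta_c=\ell(c)\ln2+\frac12\|z-c\|^2$, so that $\inf_c\Theta_c=M_V(z)\ln2$. Keeping only the component of $Q$ centered at $c$ gives
$$\Lambda\le\ell(c)\ln2+\tfrac12\|G+z-c\|^2-\tfrac12\|G\|^2=\Theta_c+\langle G,z-c\rangle .$$
In case (a), the inner product has mean zero, and we minimize over $c$.

In case (b), the best codeword depends on $G$. Let $W=\sum_c\exp(\langle G,z-c\rangle-\Theta_c)$. Since $z_i$ is determined before $G_i$, successive conditioning gives $\mathbb EW=\sum_c2^{-\ell(c)}\le1$. For all $c$ simultaneously,
$$\Lambda\le2\Theta_c+\ln W\le2\Theta_c+W-1 .$$
Take the infimum over $c$ and then the expectation.

In case (c), take $G$ independent of $(z,\hat z)$. Then $H/\ln2=I(z;Y)\le I(z;\hat z)+I(z;Y\mid\hat z)$. The last term is at most $\mathbb E\,\mathrm{KL}(\mathcal N(z,\mathbf I)\|\mathcal N(\hat z,\mathbf I))/\ln2=V\,\mathbb E\|z-\hat z\|^2$. ∎

*3) Sampling:* The client knows $p_i$, but only the server knows $q_i$. The next lemma, essentially from [19], [20], lets them agree on a sample.

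**Lemma 3.** *Let $p,q$ be positive densities on $\mathbb R^d$. Take a Poisson process of points $(\xi,u)\in\mathbb R^d\times(0,\infty)$ with Lebesgue intensity. Let $(Y,U)$ minimize $u/p(\xi)$, and let $K$ be its rank when the points are ordered by $u/q(\xi)$. Then $Y\sim p$ and $\mathbb E\ln K\le\mathrm{KL}(p\|q)+\ln2$.*

*Proof.* In the coordinates $(\xi,s)$ with $s=u/p(\xi)$, the intensity is $p(\xi)\,d\xi\,ds$. So $Y\sim p$, and $U/p(Y)$ is a unit exponential independent of $Y$. Given $(Y,U)$, the other points form the original process with a region removed. The region $\{u/q(\xi)<a\}$ has measure $a$. Hence $\mathbb E[K\mid Y,U]\le1+U/q(Y)$, and so $\mathbb E[K\mid Y]\le1+p(Y)/q(Y)$. Applying Jensen's inequality twice,
$$\mathbb E\ln K\le\mathrm{KL}(p\|q)+\mathbb E\ln\Big(1+\frac{q(Y)}{p(Y)}\Big)\le\mathrm{KL}(p\|q)+\ln2.\qquad∎$$

### B. Tracking Algorithm

For each $i=(t,n)$, client $n$ and the server share an independent Poisson process as in Lemma 3. Each point carries a *label*, which is an independent infinite string of fair bits. Let $r=\lceil\log(NT/\delta)\rceil$.

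> **Algorithm 1: Online Tracking**
>
> For each slot $t$ and each client $n$ in turn, with $i=(t,n)$:
>
> 1. The client selects the point that minimizes $u/p_i(\xi)$.
> 2. The server orders the points by $u/q_i(\xi)$ and sends one bit to start.
> 3. In stage $j=1,2,\dots$, the client extends the transmitted prefix of its point's label to $j^2+j+r$ bits. The server looks for this prefix among its first $2^{j^2}$ points, and replies with one bit saying whether it found a match.
> 4. At the first match $(\xi,u)$, the server sets $Y_i=\xi$ and $y_i=m_{q_i}(Y_i)$.

### C. Analysis of the Tracking Algorithm

The *ideal run* is the run in which all false matches are ignored. For closed-loop signals, $M$ is evaluated in the ideal run.

**Theorem 2.** *Let $M$ be as in any case of Lemma 2. Algorithm 1 coincides with its ideal run on an event $\mathcal S$ of probability at least $1-\delta$, and in the ideal run*
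$$\mathbb ED\le\frac MV,\qquad\mathbb EB\le M+4\sqrt{NTM}+NT\Big(\log\frac{NT}\delta+10\Big).$$

*Proof.* The labels are independent of the points. In the ideal run, a false match at step $i$ therefore has probability at most $\sum_j2^{j^2}2^{-(j^2+j+r)}\le\delta/(NT)$. Let $\mathcal S$ be the event that no false match occurs at any step.

By Lemma 3, the ideal run has the law (2). Lemmas 1 and 2 give $\mathbb ED\le2H\le M/V$.

Let $\lambda_i$ be the logarithm of the rank at step $i$. The last stage $J$ of this step satisfies $J\le\sqrt{\lambda_i}+1$. The number of bits used in the step is
$$1+(J^2+J+r)+J\le\lambda_i+4\sqrt{\lambda_i}+r+4 .$$
Lemmas 2 and 3 give $\sum_i\mathbb E\lambda_i\le M+NT$. By concavity,
$$\sum_i\mathbb E\sqrt{\lambda_i}\le\sqrt{NT(M+NT)}\le\sqrt{NTM}+NT .$$
Summing over $i$ gives the bound on $\mathbb EB$. ∎

*Proof of sufficiency in Theorem 1.* Take $V=\beta-1>0$, so that $1+1/V\le\alpha$. Since $4\sqrt{NTM}\le\delta M+4NT/\delta$, Theorem 2 gives
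$$\mathbb E[B+D;\mathcal S]\le(1+\delta)(1+1/V)M_V(z)+A,$$
where $A$ depends only on $N$, $T$ and $\delta$. Finally, $(1+1/V)M_V(z)\le\inf_c\{\alpha\ell(c)+\beta\|z-c\|^2\}$. ∎

*Insights:* *1)* Suppose that some codeword uses $B^*$ bits and has error $D^*$ on a fixed signal. Up to lower-order terms,
$$\mathbb ED\le D^*+B^*/V,\qquad\mathbb EB\le B^*+VD^* .$$
This is a queue-independent trade-off between optimality and budget violation, of the kind sought in [1]. It holds for a different controller, with costs measured in bits. The choice $V=B^*/D^*$ gives $2D^*$ and $2B^*$.

*2)* For closed-loop signals, case (b) with $V=1$ gives ratio four. The comparison is with the best description of the signal that actually occurred, not of the signal that another compressor would have induced.

*3)* All modeling is done by the server. The clients gain from correlation with each other without ever learning about it.

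### D. Slots Without Transmission

The overhead in Theorem 2 is logarithmic per client and slot. It matters when most slots should have no transmission, as with many local computations. On a single link it can be removed. Here, as in [1], the sender may stay silent in a slot.

**Theorem 3.** *Let $N=1$, and let $M$ be as in any case of Lemma 2. There is a one-way protocol, with no failure event, such that*
$$\mathbb EB\le46M+1,\qquad V\,\mathbb ED\le74M+13 .$$
*Its concatenated bits form a prefix-free string. Given the shared randomness, this string determines all outputs and all transmission times.*

The proof is in Appendix B. The last statement ensures that silence carries no uncounted information.

**Corollary 2.** *Let $z$ be any random sequence of $T$ vectors, let $D_0>0$, and suppose that*
$$R=\inf\{I(z;\hat z):\mathbb E\|z-\hat z\|^2\le D_0\}$$
*is finite. Then a zero-delay code has expected total length at most $93(R+1)$ and expected total error at most $161D_0$.*

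*Proof.* Choose a feasible $\hat z$ with $I(z;\hat z)\le R+1$, and set $V=(R+1)/D_0$. Then $M\le2(R+1)$ in case (c). Apply Theorem 3. ∎

The source need not be stationary, Markov or Gaussian, and the rate $R/T$ per slot may be arbitrarily small.

## V. Control Decisions for Federated Learning

We now control computation, uplink and downlink together.

**Assumption 1.** *The gradient of $f$ is $L$-Lipschitz, and $f\ge f^*$. Each client can draw independent unbiased stochastic gradients of $F_n$ with variance at most $\sigma^2$.*

A stochastic gradient costs $a_t^n>0$, an arbitrary fixed sequence of prices revealed online. A bit of the uplink protocol costs $\gamma>0$, and a broadcast bit costs $\gamma'>0$. Fix codebooks $(\mathcal C,\ell)$ in $\mathbb R^{NTd}$ and $(\mathcal C',\ell')$ in $\mathbb R^{Td}$.

> **Algorithm 2: FL with Online Control**
>
> In each slot $t$:
>
> 1. Client $n$ picks an integer $s_t^n\ge1$ minimizing $a_t^ns+\sigma^2/(Ns)$. It sets $z_t^n$ to the average of $s_t^n$ stochastic gradients at $x_t$.
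> 2. The parties run slot $t$ of Algorithm 1 with $V=1/(N\gamma)$.
> 3. The server broadcasts $\bar y_t=\frac1N\sum_ny_t^n$ by the protocol of Theorem 3 with $V'=1/\gamma'$. Let $u_t$ be the output.
> 4. Everyone sets $x_{t+1}=x_t-u_t/L$.

With $B'$ denoting the number of broadcast bits, the total cost is
$$\mathcal J=\sum_t\|\nabla f(x_t)\|^2+\sum_{t,n}a_t^ns_t^n+\gamma B+\gamma'B' .$$
Let $g=(\nabla F_n(x_t))_{t,n}$ and $\bar g=(\nabla f(x_t))_t$ be the noise-free gradients along the run. Define
$$\mathrm{OPT}_{\rm comp}=\sum_{t,n}\min_{s\in\{1,2,\dots\}}\Big\{a_t^ns+\frac{\sigma^2}{Ns}\Big\},$$
$$\mathrm{OPT}_{\rm up}=\inf_{c\in\mathcal C}\Big\{\gamma\ell(c)+\frac{\|g-c\|^2}N\Big\},\qquad\mathrm{OPT}_{\rm down}=\inf_{c\in\mathcal C'}\big\{\gamma'\ell'(c)+\|\bar g-c\|^2\big\}.$$

**Theorem 4.** *Under Assumption 1, Algorithm 2 coincides with its ideal run with probability at least $1-\delta$. In the ideal run, for a universal constant $C$,*
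$$\mathbb E\mathcal J\le2L(f(x_1)-f^*)+C\,\mathbb E\big[\mathrm{OPT}_{\rm comp}+\mathrm{OPT}_{\rm up}+\mathrm{OPT}_{\rm down}\big]+C\Big(\gamma NT\log\frac{2NT}\delta+\gamma'\Big).$$

*Proof.* Smoothness gives
$$f(x_{t+1})\le f(x_t)-\frac{\|\nabla f(x_t)\|^2}{2L}+\frac{\|u_t-\nabla f(x_t)\|^2}{2L}.$$
Summing over $t$,
$$\|\bar g\|^2\le2L(f(x_1)-f^*)+2\|u-\bar y\|^2+2\|\bar y-\bar g\|^2. \tag{3}$$
Each of the two protocols faces a closed-loop signal, where $\omega$ consists of the gradient samples and the other protocol's randomness.

Let $O_1=\mathrm{OPT}_{\rm comp}+\mathbb E\,\mathrm{OPT}_{\rm up}$. By step 1, both the computation cost and $\mathbb E\|z-g\|^2/N$ are at most $\mathrm{OPT}_{\rm comp}$. Also,
$$\gamma M_V(z)\le2\,\mathrm{OPT}_{\rm up}+2\|z-g\|^2/N .$$
So the uplink has $\gamma M\le4O_1$. Theorem 2 gives
$$\mathbb E\|z-y\|^2/N\le4O_1,\qquad\gamma\,\mathbb EB\le8O_1+O\big(\gamma NT\log(2NT/\delta)\big).$$
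Hence $\mathbb E\|\bar y-\bar g\|^2\le\mathbb E\|y-g\|^2/N\le10O_1$.

In the same way, the downlink has $\gamma'M'\le4\,\mathbb E\,\mathrm{OPT}_{\rm down}+40O_1$. Theorem 3 gives
$$\gamma'\,\mathbb EB'+\mathbb E\|u-\bar y\|^2\le120\gamma'M'+14\gamma' .$$
Adding the resource costs to (3) proves the claim. ∎

*Insights:* The three resources are controlled separately, yet each contributes only a constant multiple of its hindsight optimum. The benchmark codes do not have to describe the gradient noise, and no bound on data heterogeneity is needed. If each client has its own codebook, Theorem 3 can replace Algorithm 1 on every link. The same proof then gives overhead $O(\gamma N+\gamma')$, independent of $T$, with no failure event.

## VI. Conclusion

We have shown that, under squared error, online distributed compression costs a factor of two relative to centralized offline compression, and that this factor is optimal. The guarantee holds against every code, so it covers the joint tuning of all compression options in FL.

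Several questions remain. Our lower bound uses many clients, and the best ratio for a fixed $N$ is open. For closed-loop signals the best ratio lies between two and four. We have not treated fixed costs per packet. It would also be valuable to find efficient implementations for structured codebooks.

## Appendix A: Proof of Necessity in Theorem 1

The instance is a rent-or-buy problem in which the price is hidden. The signal lasts for an unknown time, and its description length can be discovered only by paying it.

Suppose that $(\alpha,\beta)$ is achievable, and let $\chi=1/\alpha+1/\beta$. Fix $\varepsilon,\delta\in(0,1)$ and positive integers $T,N,b$. Let $d=2^b$, and let $e_1,\dots,e_d$ be the standard basis. For $X\in[d]^N$ and $\tau\in[T]$, define
$$z(X,\tau)_t^n=\sqrt{b/N}\;e_{X_n}\,\mathbf 1\{t\le\tau\}.$$
Let $\mu$ be uniform on $[d]^N$. A *rectangle* is a product of $N$ subsets of $[d]$.

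*1) Codebook.* For each $k\in[T]$, there is a list $\mathcal X_k$ of $d^{k+3}$ points whose empirical law $\mu_k$ satisfies
$$\mu(\mathcal R)-\mu_k(\mathcal R)\le\sqrt{2N\mu(\mathcal R)/d^{k+2}}\quad\text{for every rectangle }\mathcal R. \tag{4}$$
Indeed, draw the points independently from $\mu$. The lower-tail Chernoff bound shows that each rectangle violates (4) with probability at most $e^{-Nd}$, and there are at most $2^{Nd}$ rectangles.

Summing (4) over a partition and using Cauchy–Schwarz gives the following property.

(P) If a function of $X$ has at most $d^{k+1}$ level sets, all rectangles, then its laws under $\mu$ and $\mu_k$ are within total variation distance $\vartheta=\sqrt{2N/d}$.

The codebook contains $0$, with length $1$. It also contains $z(X,\tau)$ for all $k,\tau\in[T]$ and $X\in\mathcal X_k$, with length $(k+3)b+\log(2T^2)$. A repeated codeword keeps its shortest length. Then $\sum_c2^{-\ell(c)}\le1$.

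*2) Offline cost.* Let $k$ and $\tau$ be independent geometric variables on $\{1,2,\dots\}$ with parameter $\varepsilon$, each capped at $T$. Draw $X\sim\mu_k$, and let $z=z(X,\tau)$. Comparing the codewords $z$ and $0$, the infimum in (1) is at most
$$b\min\{\alpha k,\beta\tau\}+3\alpha b+\alpha\log(2T^2).$$
We can couple $k\le1+E_1/\varepsilon$ and $\tau\le1+E_2/\varepsilon$ with independent unit exponentials $E_1,E_2$. Since $\mathbb E\min\{\alpha E_1,\beta E_2\}=1/\chi$, the expected infimum is at most
$$b\Big(\frac1{\varepsilon\chi}+4\alpha+\beta\Big)+\alpha\log(2T^2). \tag{5}$$

*3) Stopped run.* Let every party hear every bit, and fix all randomness of the protocol. The server has no input, so its bits are functions of the earlier client bits and can be omitted.

Run the protocol on $z(X,T)$. A *bit tick* occurs whenever the number of client bits reaches a positive multiple of $b$. A *slot tick* occurs whenever the server completes its outputs for a slot. Stop at the $k$-th bit tick or the $\tau$-th slot tick, whichever comes first. By causality, this stopped run is the same on $z(X,\tau)$.

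Let $\Pi$ be the stopped transcript, and let $Z\le2T$ be the number of ticks, including the last. For fixed $k$ and $\tau$, the transcript determines $Z$ and the outputs so far. Its possible values form a prefix-free set of strings of length at most $kb$, so there are at most $d^k$ of them. Its level sets are rectangles, because each bit depends only on earlier bits and on one $X_n$. Thus (P) applies to $(\Pi,X_n)$ for each $n$.

*4) Error before the stop.* Define probability vectors $\pi_t^n$ on $[d]$ as follows. If slot $t$ is completed in the stopped run and $y_t^n\ne0$, let $\pi_t^n(j)=\langle e_j,y_t^n\rangle^2/\|y_t^n\|^2$. Otherwise let $\pi_t^n$ be uniform. In a completed slot, projecting $z_t^n$ on the span of $y_t^n$ gives
$$\|z_t^n-y_t^n\|^2\ge\frac bN\big(1-\pi_t^n(X_n)\big).$$
Each bit tick accounts for $b$ bits, so
$$B+D\ge bZ-\frac bN\sum_{t,n}\pi_t^n(X_n). \tag{6}$$

Fix $k$ and $\tau$, and suppose first that $X\sim\mu$. Viewing $\pi_t^n$ as a randomized guess of $X_n$ from $\Pi$, Fano's inequality gives $\mathbb E\,\pi_t^n(X_n)\le(I(X_n;\Pi)+1)/b$. The $X_n$ are independent, so $\sum_nI(X_n;\Pi)\le kb\le Tb$. By (P), for $X\sim\mu_k$ we get
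$$\mathbb E\Big[\frac1N\sum_{t,n}\pi_t^n(X_n)\Big]\le\frac{T^2}N+\frac Tb+T\vartheta. \tag{7}$$

*5) Number of ticks.* Suppose again that $X\sim\mu$, independently of $(k,\tau)$. Given $X$, the unstopped run has a fixed sequence of at least $T$ ticks. Let $j\le T$, and let the first $j-1$ ticks consist of $j_1$ bit ticks and $j_2$ slot ticks. Then $Z\ge j$ exactly when $k>j_1$ and $\tau>j_2$. This has probability $(1-\varepsilon)^{j-1}$, whatever the protocol does. Summing over $j$ and applying (P) for each $(k,\tau)$, the actual instance satisfies
$$\mathbb EZ\ge\frac{1-(1-\varepsilon)^T}\varepsilon-2T\vartheta. \tag{8}$$

*6) Conclusion.* Restricting to $\mathcal S$ lowers $\mathbb EZ$ by at most $2T\delta$. Average (1) over the instance, use (5)–(8) and divide by $b$:
$$\frac{1-(1-\varepsilon)^T}\varepsilon-2T\delta-3T\vartheta-\frac{T^2}N-\frac Tb\le(1+\delta)\Big(\frac1{\varepsilon\chi}+4\alpha+\beta+\frac{\alpha\log(2T^2)}b\Big)+\frac Ab .$$
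The constant $A$ does not depend on $b$. Let $b\to\infty$, then $N\to\infty$ and $\delta\to0$, and then $T\to\infty$. This leaves $1\le1/\chi+\varepsilon(4\alpha+\beta)$. Letting $\varepsilon\to0$ gives $\chi\le1$. ∎

## Appendix B: Proof of Theorem 3

We simulate the process (2) in phases, with at most one packet per phase. Between packets, the receiver outputs a default trajectory. Write $m_t=m_{q_t}(Y_t)$, and condition on $\omega$.

*1) Phases.* Suppose that a phase starts after slot $a<T$, with $Y_{\le a}$ known to both parties. Let $Q_a$ be the conditional law under $Q$ of the remaining $Y_t$. Let $\|\cdot\|_s$ be the Euclidean norm over slots $a+1,\dots,s$.

Call $s\in\{a,\dots,T\}$ *calm* if some deterministic trajectory $w$ satisfies
$$Q_a(\|m-w\|_s<1)>1/2 .$$
The slot $a$ is calm. Let $h$ be the last calm slot, and let $w$ be a witness for it. Both inequalities are strict, so we may take the first rational witness in a fixed enumeration.

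Let $\tau$ be the first $t\le h$ with $\|m-w\|_t\ge3$, and let $\tau=h+1$ if there is none. The receiver outputs $w_t$ for $t<\tau$. If $\tau\le T$, a packet in slot $\tau$ delivers $Y_{a+1},\dots,Y_\tau$, the receiver outputs $m_\tau$, and the phase ends.

The outputs before $\tau$ are fixed in advance. So, through slot $\tau'=\min\{\tau,T\}$, even a closed-loop signal follows a deterministic sequence, which we call $z$. Let $P$ and $\tilde Q$ be the laws of the stopped path $\xi=(Y_{a+1},\dots,Y_{\tau'})$ under (2) and under $Q_a$. Put
$$H_a=\mathrm{KL}(P\|\tilde Q),\qquad\zeta=P(\tau\le T).$$
The event $\{\tau\ge t\}$ is determined by $Y_{<t}$. The chain rule and Lemma 1 therefore give
$$H_a=\mathbb E_P\sum_{t=a+1}^{\tau'}\mathrm{KL}(p_t\|q_t),\qquad\mathbb E_P\|z-m\|_{\tau'}^2\le2H_a. \tag{9}$$

*2) Probability of a packet.* We claim that
$$\zeta\le8H_a. \tag{10}$$
We may assume $H_a<1/8$. Let $\mathcal A=\{\|z-m\|_{\tau'}<1\}$. By (9) and Markov's inequality, $P(\mathcal A^c)\le2H_a<1/4$. By Pinsker's inequality, $P$ and $\tilde Q$ are at total variation distance less than $1/4$. Hence $Q_a(\mathcal A)>1/2$.

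Some path therefore lies in both $\mathcal A$ and $\{\|m-w\|_h<1\}$. On that path $\tau=h+1$, and the triangle inequality gives $\|z-w\|_h<2$. It follows that $\tau=h+1$ on all of $\mathcal A$, since $\tau\le h$ would give $\|m-w\|_\tau<1+2$.

If $h<T$, then $z$ is a witness that $h+1$ is calm, a contradiction. So $h=T$, and $\zeta\le P(\mathcal A^c)\le2H_a$. This proves (10).

*3) Causal sampling.* The sender must sample from $P$ without knowing the future signal. Let $\rho=dP/d\tilde Q$, which is positive and finite. Let $P_t=P(\tau=t)$ and $S_t=P(\tau\ge t)$. Both numbers, and the restriction of $\rho$ to $\{\tau=t\}$, depend on the signal only through $z_{\le t}$.

The parties share a fresh Poisson process of candidates $(\xi,u)$ with intensity $\tilde Q(d\xi)\,du$, numbered by increasing $u>0$. Consider a slot $t$ in which the phase is still running. If $P_t=0$, the sender is silent. Otherwise it finds the minimum $E_t$ of $uP_t/\rho(\xi)$ over the candidates with $\tau(\xi)=t$. It sends the number $K$ of the minimizing candidate if
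$$1-e^{-E_t}\le P_t/S_t ,$$
and is silent otherwise.

As in Lemma 3, $E_t$ is a unit exponential, and the minimizing path has law $P(\cdot\mid\tau=t)$ independently of $E_t$. Different slots use disjoint sets of candidates and are independent. Thus, having reached slot $t$, the sender transmits with probability $P_t/S_t$. It reaches slot $t$ with probability $\prod_{a<s<t}(1-P_s/S_s)=S_t$. So the transmitted path has exactly the law $P$ on $\{\tau\le T\}$.

If no packet is sent, complete the path by a draw from $P(\cdot\mid\tau=T+1)$, for the analysis only. The concatenated phases then have the law (2), since the outputs before slot $t$ are functions of $Y_{<t}$. By (9), the expected sum of $H_a$ over all phases, averaged over $\omega$, equals $H$.

*4) Bits.* For a unit exponential $E$ and $\lambda\in(0,\infty]$, we have $\mathbb E[E\mid E\le\lambda]\le1-e^{-\lambda}$. For finite $\lambda$ this is equivalent to $1-\lambda\le e^{-\lambda}$. Hence a candidate $(\xi,U)$ sent in slot $t$ satisfies
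$$\mathbb E[U\mid\xi]\le\frac{\rho(\xi)}{P_t}\cdot\frac{P_t}{S_t}=\frac{\rho(\xi)}{S_t}.$$
Given that $(\xi,U)$ is sent, the other candidates form the original process with a region removed. So $\mathbb E[K\mid\xi]\le1+\rho(\xi)/S_t$, and
$$\mathbb E[\ln K;\tau\le T]\le\mathbb E_P[\ln(1+\rho);\tau\le T]+\sum_{t\le T}P_t\ln\frac1{S_t}.$$

The sum is at most $\int_{1-\zeta}^1\ln(1/s)\,ds\le\zeta$. For the first term, use
$$\ln(1+\rho)\le1+\big(\ln\rho+1/\rho-1\big).$$
The bracket is nonnegative and has $P$-mean $H_a$. Together with (10), this gives
$$\mathbb E[\ln K;\tau\le T]\le H_a+2\zeta\le17H_a .$$

A packet consists of the bit $1$ followed by the Elias gamma code of $K$, which takes at most $2\log K+2$ bits in total. A final bit $0$ is sent at the end of slot $T$. The resulting string is prefix-free, and each $K$ determines the path and the end of its phase. Summing over phases and using Lemma 2,
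$$\mathbb EB\le\Big(\frac{34}{\ln2}+16\Big)H+1\le46M+1 .$$

*5) Error.* In each phase $\|y-m\|_{\tau'}<3$, so $\|z-y\|_{\tau'}^2\le2\|z-m\|_{\tau'}^2+18$. Every phase except possibly the last ends with a packet. By (10), the expected number of phases is at most $8H+1$. With (9), we get $\mathbb ED\le148H+18$. Multiplying by $V=1/(2\ln2)$ gives $V\,\mathbb ED\le74M+13$. ∎
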